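\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\id}{{\rm id}}
\newcommand{\dee}{\,{\rm d}}
\DeclareMathOperator{\LipO}{Lip_1}
\DeclareMathOperator{\Div}{div}

\title[A Li--Yau inequality and the Lipschitz steepest descent]{A Li--Yau inequality for Serrin's problem and the Lipschitz steepest descent of planar shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{PDE constrained shape optimisation, $W^{1,\infty}$ descent, optimal transport, Serrin's problem, monotonicity formula}

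\begin{document}

\begin{abstract}
We study the steepest descent in the Lipschitz topology for the Saint-Venant ratio $\J(\Omega)=|\Omega|^2/(8\pi T(\Omega))$ of bounded planar open sets, where $T$ is the torsional rigidity.
If the initial shape has finitely many holes and $\J<2$, the iterates converge in measure to a disc, up to similarities.
The threshold is the energy of two equal discs and is sharp.
For shapes without holes and with $\J\leq\beta<2$, we prove that $\J-1$ is at most a constant $C_\beta$ times the Kantorovich norm of the shape derivative.
This gives an energy error of order $1/k$ after $k$ steps, uniformly over such initial shapes.
The same results hold for the first Dirichlet eigenvalue $\lambda$ below the threshold $\lambda|\Omega|=8\pi$, which we do not claim to be sharp.
The main tool is an inequality of Li--Yau type which excludes self-contact of the limiting shapes.
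\end{abstract}

\maketitle

\section{Introduction}
Optimal shapes are usually computed by deforming an initial guess in a direction of descent.
A natural class of deformations is $\id+tV$, with $V$ a Lipschitz vector field.
The steepest descent in this topology was proposed in \cite{DecHerHin22}.
Herbert \cite{Her23} studied it for general domains and showed that, for radial perturbations of a star-shaped domain, the direction is a Kantorovich potential of an Optimal Transport problem.
In the experiments of that work, the method both creates and removes corners on its way to the expected minimiser.

One would like to know whether the method does find the minimiser, from which initial shapes, and how quickly.
Deckelnick, Herbert and Hinze proved that the dual norm $\|\J'(\Omega_k)\|$ of the shape derivative tends to zero along the iterates, first on a fixed mesh \cite{DecHerHin23} and then in function space \cite{DecHerHin26}.
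In the plane they also obtain a subsequence which converges to a stationary shape, under the assumption that the accumulated deformations stay uniformly Lipschitz.

Two difficulties separate this from convergence to a minimiser.
The first is that no regularity of the iterates is known to persist, so that second order conditions in smooth neighbourhoods, as in \cite{DamLam19}, do not apply.
The second is that a stationary shape need not satisfy the classical optimality condition.
Consider the maximisation of the torsional rigidity at fixed area.
The classical condition is that $|\nabla u|$ is constant on the boundary, and this forces a ball by the theorem of Serrin \cite{Ser71,Wei71}; see \cite{FigZha24} for rough domains on which the condition holds weakly.
However, where two pieces of boundary have come into contact, a Lipschitz field moves them together and only detects the difference of the two slopes.
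As a result, there are stationary open sets which are not unions of balls (Example \ref{ex:stationary}).

This article resolves both difficulties in the plane, below an explicit energy, for the Saint-Venant and Faber--Krahn problems.
Let $\J$ be the corresponding scale invariant energy, normalised to equal $1$ on discs.
Let $\beta^*=2$ for the torsion and $\beta^*=8/j^2\approx1.38$ for the eigenvalue, where $j$ is the first zero of the Bessel function $J_0$.
Our results concern bounded open sets and are as follows.
\begin{itemize}
\item A stationary set with $\J<\beta^*$ is a disc up to a null set. Neither regularity nor any topological condition is assumed (Theorem \ref{thm:serrin}).
\item If $\Omega$ has connected complement and $\J(\Omega)\leq\beta<\beta^*$, then
\begin{equation}\label{eq:intro}
\J(\Omega)-1\leq C_\beta\,\|\J'(\Omega)\|
\end{equation}
(Theorem \ref{thm:gap}).
\item The descent with Armijo steps converges in measure to a disc, up to similarities, from every initial set with $\J\leq\beta<\beta^*$ and finitely many holes. If there are no holes, then $\J(\Omega_k)-1\leq C/k$, where $C$ depends only on $\beta$ and the parameters of the algorithm (Theorem \ref{thm:main}).
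\end{itemize}
For the torsion, all three statements fail at the value $2$.
The norm in \eqref{eq:intro} is a transport cost, so this inequality is also a stability estimate for Serrin's problem (Corollary \ref{cor:transport}).
The estimates of \cite{BraNitSalTro08,Fel18,MagPog20} measure the Neumann data in stronger norms and depend on bounds for the geometry of the domain.

The central step is an inequality which bounds the density of a stationary shape at a boundary point by a multiple of $\int_\Omega(\Delta u)^2$.
For the torsion it says that self-contact costs at least the energy of two discs.
It is an analogue of the inequality of Li and Yau \cite{LiYau82} for the Willmore energy.
We obtain it by completing a square in the monotonicity formula of Weiss \cite{Wei98} and following the formula to infinity, as Simon \cite{Sim93} did for surfaces.
Our weak notion of stationary shape is modelled on the variational solutions of \cite{Wei98,KriWei25}.

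We refer to \cite{HenPie18} for background on Shape Optimisation and to \cite{San15} for Optimal Transport.

\subsection*{Outline}
Section \ref{sec:shape} introduces the two problems, the directions of descent and the algorithm.
In Section \ref{sec:stationary} we prove the Li--Yau inequality and classify the stationary shapes below the threshold.
Section \ref{sec:almost} treats almost stationary shapes and contains the proof of \eqref{eq:intro}.
The convergence of the descent follows in Section \ref{sec:convergence}, which ends with remarks on sharpness and scope.

\section{Shape Optimisation}\label{sec:shape}
Let $\mathcal S$ be the collection of non-empty bounded open subsets of $\R^2$, and let $\mathcal S_N$ consist of those whose complement has at most $N$ components.
Thus $\mathcal S_1$ contains all bounded simply connected domains.
We write $B_r$ for the disc of radius $r$ about the origin and $B=B_1$.
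For $\Omega\in\mathcal S$, set
\[
T(\Omega):=\max_{0\neq v\in H^1_0(\Omega)}\frac{(\int v)^2}{\int|\nabla v|^2},
\qquad
\lambda(\Omega):=\min_{0\neq v\in H^1_0(\Omega)}\frac{\int|\nabla v|^2}{\int v^2}.
\]

\begin{problem}
Minimise $\J$ over $\mathcal S$ in either of the following cases, to each of which we attach a threshold $\beta^*$ and a source term $f$:
\begin{align*}
{\rm(T)}\quad&\J(\Omega)=\frac{|\Omega|^2}{8\pi T(\Omega)},&&\beta^*=2,&&f(t)=1;\\
{\rm(E)}\quad&\J(\Omega)=\frac{|\Omega|\lambda(\Omega)}{\pi j^2},&&\beta^*=\frac8{j^2},&&f(t)=\lambda(\Omega)\,t.
\end{align*}
\end{problem}

Both energies are invariant under similarities.
The Saint-Venant and Faber--Krahn inequalities state that $\J\geq1$, with equality for discs.
By \cite{BraDePVel15}, there is an absolute constant $C$ such that
\begin{equation}\label{eq:asymmetry}
\alpha(\Omega)^2\leq C(\J(\Omega)-1),
\qquad
\alpha(\Omega):=\inf\left\{\frac{|\Omega\triangle B'|}{|\Omega|}:B'\mbox{ a disc},\ |B'|=|\Omega|\right\}.
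\end{equation}

\begin{example}
In case {\rm(T)}, the condition $\J<\beta^*$ holds for ellipses with axis ratio below $2+\sqrt3$.
It also holds for every $\Omega\in\mathcal S$ which contains a disc of area greater than $|\Omega|/\sqrt2$.
In case {\rm(E)}, it holds for the square, the equilateral triangle and the $2\times1$ rectangle.
\end{example}

\subsection{Shape differentiability}
The state $u\in H^1_0(\Omega)$ is the non-negative, non-zero solution of $-\Delta u=f(u)$, extended by zero.
In case (E) we only consider sets with $\J<2$.
By the Faber--Krahn inequality, just one component then carries the first eigenvalue, so $u$ is unique up to a factor.
Put
\[
F(t):=\int_0^tf,\qquad c^2:=\frac2{|\Omega|}\int_\Omega F(u),\qquad
\mathcal A[V]:=I\Div V-DV-DV^T .
\]
Let $\LipO$ denote the $1$-Lipschitz maps from $\R^2$ to $\R^2$.
By Kirszbraun's theorem, these restrict to all of the $1$-Lipschitz fields on $\Omega$.
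The usual formulae for shape derivatives \cite{HenPie18} give
\begin{equation}\label{eq:derivative}
\J'(\Omega)[V]=\frac{\J(\Omega)}{\int|\nabla u|^2}\,S[V],
\qquad
S[V]:=\int_\Omega\mathcal A[V]\nabla u\cdot\nabla u+(c^2-2F(u))\Div V .
\end{equation}
We write $\|\J'(\Omega)\|:=\sup_{V\in\LipO}\J'(\Omega)[V]$ and call $\Omega$ stationary if this vanishes.
Since $\int F(u)\leq\int uf(u)=\int|\nabla u|^2$, one has $\|\J'(\Omega)\|\leq C\J(\Omega)$.

\begin{lemma}\label{lem:taylor}
There is an absolute constant $C_0$ such that, for $\Omega\in\mathcal S$ with $\J(\Omega)<2$, $V\in\LipO$ and $0\leq t\leq\frac12$,
\[
\J((\id+tV)(\Omega))\leq\J(\Omega)+t\J'(\Omega)[V]+C_0t^2 .
\]
\end{lemma}
\begin{proof}
Let $q=1$ in case (T) and $q=2$ in case (E), and let $M=I+tDV$.
Using $u\circ(\id+tV)^{-1}$ as a competitor bounds the ratio of the two energies by
\[
\left(\fint_\Omega\det M\right)^{2/q}\,
\frac{\int|M^{-T}\nabla u|^2\det M}{\int|\nabla u|^2}\,
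\left(\frac{\int u^q\det M}{\int u^q}\right)^{-2/q}.
\]
As $|tDV|\leq\frac12$, the second derivative of this expression in $t$ is bounded by an absolute constant.
At $t=0$ its value is $1$ and its derivative is $S[V]/\int|\nabla u|^2$.
\end{proof}

\subsection{Directions of descent and Optimal Transport}\label{sec:OT}
Given $\vartheta\in(0,1]$, we call $V\in\LipO$ a \emph{$\vartheta$-direction} at $\Omega$ if $\J'(\Omega)[V]\leq-\vartheta\|\J'(\Omega)\|$.
Since $S$ vanishes on constant fields, a direction of steepest descent ($\vartheta=1$) exists by weak-$*$ compactness, as in \cite{Her23}.

One also has $S[\id]=0$.
Replacing $V$ by $\frac12(V-\mu\,\id-y)$, with $\mu=\frac12\fint_\Omega\Div V$ and a suitable $y\in\R^2$, shows that the steepest direction which preserves the area and the centre of mass to first order is a $\frac12$-direction.

Directions may also be found from scalar problems.
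For $i=1,2$, let $\phi_i$ minimise $S[\phi e_i]$ over scalar $1$-Lipschitz functions $\phi$, and call the minimum $-\mathcal T_i$.
The components of a field in $\LipO$ are $1$-Lipschitz, so
\begin{equation}\label{eq:transport}
\sup_{V\in\LipO}S[V]\leq\mathcal T_1+\mathcal T_2 ,
\end{equation}
and $(\phi_1,\phi_2)/\sqrt2$ is a $\frac1{\sqrt2}$-direction.
If $\partial\Omega$ is of class $C^2$, with outward normal ${\rm n}$, an integration by parts gives
\[
S[\phi e_i]=\int\phi\dee\sigma_i,\qquad
\sigma_i:=(c^2-|\nabla u|^2)\,{\rm n}_i\,\mathcal H^1|_{\partial\Omega}.
\]
Each $\sigma_i$ has total mass zero.
By Kantorovich duality, $\mathcal T_i$ is the optimal cost of transporting $\sigma_i^+$ to $\sigma_i^-$ for the Euclidean distance, and $-\phi_i$ is a Kantorovich potential.
The left side of \eqref{eq:transport} is the transport cost of the vector measure $(\sigma_1,\sigma_2)$ in the sense of \cite{Cio21}.

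\subsection{The descent}
We use the Armijo rule of \cite{DecHerHin23,DecHerHin26}, posed on the whole plane.

\begin{algorithm}\label{alg}
Fix $\gamma\in(0,1)$, $\vartheta\in(0,1]$ and $\Omega_0\in\mathcal S$ with $\J(\Omega_0)<2$.
If $\Omega_k$ is stationary, set $\Omega_{k+1}=\Omega_k$.
Otherwise, choose any $\vartheta$-direction $V_k$ at $\Omega_k$, take the largest $t_k\in\{\frac12,\frac14,\dots\}$ such that
\[
\J((\id+t_kV_k)(\Omega_k))-\J(\Omega_k)\leq\gamma t_k\J'(\Omega_k)[V_k],
\]
and set $\Omega_{k+1}=(\id+t_kV_k)(\Omega_k)$.
\end{algorithm}

One may restore the area by a dilation after each step without affecting what follows.

\begin{lemma}\label{lem:descent}
There is $c_1>0$, depending only on $\gamma$ and $\vartheta$, such that
\[
\J(\Omega_k)-\J(\Omega_{k+1})\geq c_1\|\J'(\Omega_k)\|^2 .
\]
If $\Omega_0\in\mathcal S_N$, then $\Omega_k\in\mathcal S_N$ for all $k$.
\end{lemma}
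\begin{proof}
Let $s=-\J'(\Omega_k)[V_k]$, so that $\vartheta\|\J'(\Omega_k)\|\leq s\leq C$.
By Lemma \ref{lem:taylor}, every $t\leq\min\{\frac12,(1-\gamma)s/C_0\}$ passes the test.
Hence $t_k$ is at least a fixed multiple of $s$, and the energy decreases by at least $\gamma t_ks$.
The last claim holds because $\id+t_kV_k$ is a homeomorphism of $\R^2$.
\end{proof}

The algorithm can stop at shapes which are not minimisers.

\begin{example}\label{ex:stationary}
In case {\rm(T)}, a union of two disjoint equal discs is stationary and has $\J=2$.

Next, let $R>1$ solve $R^2-1=4\log R$ and let $\Omega=B_R\setminus\partial B$.
Then $u=\frac14(1-r^2)+\log^+r$, which has slope $\frac12$ on both sides of $\partial B$.
If $c$ is replaced by $|u'(R)|$ in \eqref{eq:derivative}, all boundary terms cancel and $S=0$.
Taking $V=\id$ shows that this is the correct value of $c$, so $\Omega$ is stationary.
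\end{example}

\section{Stationary shapes}\label{sec:stationary}
Limits of indicator functions need not be indicator functions, so we work with a wider class.
In this section $c>0$ is a constant and $f(t)=a+bt$ with $a,b\geq0$.

\begin{definition}
A \emph{stationary pair} $(u,\chi)$ consists of $0\leq u\in H^1_{\rm loc}\cap L^\infty_{\rm loc}(\R^2)$ and a measurable $\chi$ with $1_{\{u>0\}}\leq\chi\leq1$, such that
\begin{align}
\int\zeta|\nabla u|^2+u\nabla u\cdot\nabla\zeta&=\int\zeta uf(u),\label{eq:P1}\\
\int\mathcal A[V]\nabla u\cdot\nabla u+(c^2\chi-2F(u))\Div V&=0\label{eq:P2}
\end{align}
for all compactly supported Lipschitz $\zeta$ and $V$.
The pair is \emph{finite} if $u\in H^1\cap L^\infty(\R^2)$ and $\chi\in L^1(\R^2)$.
In that case we set $\mathcal I:=\int_{\{u>0\}}f(u)^2$.
\end{definition}

If $\Omega\in\mathcal S$ is stationary, then $(u,1_\Omega)$ is a finite stationary pair.

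\subsection{A Li--Yau inequality}
Take any point of the plane as the origin, and write $u_r$ for the radial derivative.
Testing with radial $\zeta$ and with $V=\zeta x$ gives, for almost every $r$,
\begin{align}
\int_{B_r}|\nabla u|^2-uf(u)&=\int_{\partial B_r}uu_r,\label{eq:green}\\
2\int_{B_r}c^2\chi-2F(u)&=r\int_{\partial B_r}|\nabla u|^2-2u_r^2+c^2\chi-2F(u).\label{eq:poho}
\end{align}
For a finite pair, letting $r\to\infty$ along a suitable sequence yields
\begin{equation}\label{eq:global}
\int|\nabla u|^2=\int uf(u),\qquad c^2\int\chi=2\int F(u).
\end{equation}
Define the locally absolutely continuous functions
\[
h(r):=\frac1{r^3}\int_{\partial B_r}u^2,\qquad
W(r):=\frac1{r^2}\int_{B_r}\Big(|\nabla u|^2-uf(u)+c^2\chi-2F(u)\Big)-h(r).
\]
One has $h'=2r^{-3}\int_{\partial B_r}u(u_r-u/r)$, so \eqref{eq:green} gives
\begin{equation}\label{eq:Wh}
W(r)=\frac r2h'(r)+\frac1{r^2}\int_{B_r}c^2\chi-2F(u).
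\end{equation}
Differentiating $W$, and removing the integrals over $B_r$ with \eqref{eq:green} and \eqref{eq:poho}, gives the formula of Weiss in the form
\begin{equation}\label{eq:weiss}
W'(r)=\frac1{r^2}\int_{\partial B_r}2\Big(u_r-\frac ur\Big)^2-uf(u).
\end{equation}

\begin{theorem}\label{thm:LiYau}
For a finite stationary pair, $W(r)\leq\mathcal I/8$ for every centre and every $r>0$.
\end{theorem}
\begin{proof}
Let
\[
M(r):=W(r)+\frac1r\int_{\partial B_r}F(u)+\frac18\int_{B_r\cap\{u>0\}}f(u)^2 .
\]
The middle term has derivative $r^{-1}\int_{\partial B_r}f(u)u_r$.
Since $\nabla u=0$ almost everywhere on $\{u=0\}$, it follows from \eqref{eq:weiss} that
\[
M'(r)=\frac2{r^2}\int_{\partial B_r\cap\{u>0\}}\Big(u_r-\frac ur+\frac r4f(u)\Big)^2\geq0 .
\]
As $u\in L^1\cap L^\infty$, one has $M(r)\to\mathcal I/8$ along a sequence $r\to\infty$.
Therefore $W\leq M\leq\mathcal I/8$.
\end{proof}

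Let us explain the meaning of this bound.
At a boundary point where $u$ is asymptotically homogeneous of degree one, \eqref{eq:Wh} shows that $W(0^+)$ is $\pi c^2$ times the density of the shape.
This density is $\frac12$ at a regular point and $1$ at a point of self-contact.
In case (T) one has $\mathcal I=|\Omega|=4\pi c^2\J(\Omega)$, so $\J$ is at least twice the density.
Equality holds on the boundary of a disc, and at the common point of two tangent equal discs.

\subsection{A bound for the gradient}
We now apply Theorem \ref{thm:LiYau} without any knowledge of the boundary.

\begin{lemma}\label{lem:lip}
Let $(u,\chi)$ be a finite stationary pair with $\mathcal I<8\pi c^2$.
Then $u$ is Lipschitz, tends to zero at infinity, and solves $-\Delta u=f(u)$ in $\{u>0\}$.
\end{lemma}
\begin{proof}
Let $H=(\partial_1u+i\partial_2u)^2\in L^1$ and $G=c^2\chi-2F(u)\in L^1\cap L^\infty$.
Equation \eqref{eq:P2} states that $(\partial_1-i\partial_2)H=(\partial_1+i\partial_2)G$.
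Thus $H$ is obtained from $G$ by the Fourier multiplier $(\xi_1+i\xi_2)/(\xi_1-i\xi_2)$, and so $H\in L^2\cap{\rm BMO}$ \cite{Ste93}.
In particular $u\in W^{1,4}(\R^2)$, so $u$ is uniformly continuous and tends to zero at infinity.

By mollification, \eqref{eq:P1} holds for compactly supported $\zeta\in H^1\cap L^\infty$.
The choice $\zeta=\varphi/u$, with $\varphi\in C_c^\infty(\{u>0\})$, gives the equation.
Since $u\geq0$, it follows that $\Delta u\geq-C$ in $\R^2$.

Take a zero of $u$ as the origin; the constants below do not depend on this choice.
Let $H_r$ be the mean of $H$ over $B_r$.
The inequalities of Morrey and John--Nirenberg give, for $r\leq\frac12$,
\begin{equation}\label{eq:log}
h(r)\leq C\Big(\fint_{B_r}|H|^2\Big)^{1/2}\leq C(1+|H_r|)\leq C\log\frac1r .
\end{equation}
As $H=0$ almost everywhere on $\{u=0\}$, we also have
\begin{equation}\label{eq:zeroset}
|H_r|\,|\{u=0\}\cap B_r|\leq\|H\|_{\rm BMO}|B_r| .
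\end{equation}
Write $\mathcal I/8=\pi c^2-3\eta$, and choose $r_0\leq\frac12$ such that $2r^{-2}\int_{B_r}F(u)\leq\eta$ for $r\leq r_0$.
By \eqref{eq:log} and \eqref{eq:zeroset}, there is $h_0$ such that $h(r)\geq h_0$ implies $c^2r^{-2}\int_{B_r}\chi\geq\pi c^2-\eta$.
For almost every such $r\leq r_0$, Theorem \ref{thm:LiYau} and \eqref{eq:Wh} give
\begin{equation}\label{eq:hdecreasing}
\frac r2h'(r)\leq W(r)-\pi c^2+2\eta\leq-\eta .
\end{equation}

Suppose that $h(r_1)>h_0$ for some $r_1\leq r_0$.
Since $h$ decreases wherever it exceeds $h_0$, \eqref{eq:hdecreasing} holds almost everywhere on $(0,r_1)$.
By \eqref{eq:weiss}, the Cauchy--Schwarz inequality and \eqref{eq:log},
\[
W'\geq\frac{r(h')^2}{2h}-C\sqrt h\geq\frac{\eta^2}{Cr\log(1/r)}-C\sqrt{\log(1/r)} .
\]
Hence $W(r)\to-\infty$ as $r\to0$.
Then \eqref{eq:hdecreasing} gives $rh'\to-\infty$, so $h(r)/\log(1/r)\to\infty$.
This contradicts \eqref{eq:log}.

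Thus $h\leq h_0$ on $(0,r_0]$ at every zero of $u$.
Together with $\Delta u\geq-C$, the mean value inequality and the boundedness of $u$, this gives $u\leq C\,{\rm dist}(\cdot,\{u=0\})$.
Interior gradient estimates complete the proof.
\end{proof}

The next proof begins with a blow-up argument which goes back to \cite{AltCaf81}.

\begin{proposition}\label{prop:gradient}
Under the assumptions of Lemma \ref{lem:lip},
\[
\ell:=\lim_{\epsilon\to0}\ \sup_{\{0<u<\epsilon\}}|\nabla u|\leq c .
\]
\end{proposition}
\begin{proof}
Assume that $\ell>0$, and take $y_k$ with $0<u(y_k)\to0$ and $|\nabla u(y_k)|\to\ell$.
Let $x_k$ be a zero of $u$ nearest to $y_k$, at distance $d_k$.
Then $d_k\to0$.
Indeed, otherwise $u\geq0$ would be uniformly $C^{1,1/2}$ near $y_k$ along a subsequence, which forces $\nabla u(y_k)\to0$.

Consider $u_k(x)=u(x_k+d_kx)/d_k$ and $\chi_k(x)=\chi(x_k+d_kx)$, rotated so that $y_k$ corresponds to $e_2$.
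These are stationary pairs for the sources $d_kf(d_kt)$.
Along a subsequence, $u_k\to v$ locally uniformly and $\chi_k$ converges weakly-$*$.
The limit $v$ is Lipschitz and is harmonic where it is positive.
Testing with $\zeta(v-\epsilon)^+$ and letting $\epsilon\to0$ shows that it satisfies \eqref{eq:P1} with $f=0$.
Comparison with \eqref{eq:P1} for $u_k$ then gives $\nabla u_k\to\nabla v$ in $L^2_{\rm loc}$.
Hence the limit is a stationary pair for $f=0$, and it inherits the bound $W\leq\mathcal I/8<\pi c^2$.

We have $|\nabla v|\leq\ell$.
Moreover $v$ is harmonic in the unit disc about $e_2$, with $|\nabla v(e_2)|=\ell$, so it is positive there.
By the maximum principle for the derivative in the direction $\nabla v(e_2)$, the function $v$ is affine on the component of $\{v>0\}$ which contains this disc.
That component is therefore a half-plane.
Since $v(0)=0$, we find $v=\ell x_2$ on $\{x_2>0\}$.

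Now let $(w,\chi_0)$ be a blow-up limit of this pair at the origin, obtained in the same way.
For $v$, the function $W$ is bounded and, by \eqref{eq:weiss}, monotone.
Thus $W$ is constant for $w$, and $w$ is homogeneous of degree one.
By \eqref{eq:Wh}, $c^2\int_B\chi_0=W<\pi c^2$.
Each component of $\{w>0\}$ is a half-plane, because $w=r\varphi(\theta)$ with $\varphi''+\varphi=0$ where $\varphi>0$.
There cannot be two components, as then $\chi_0=1$.
So $w=\ell x_2^+$.

Finally, \eqref{eq:P2} with $V=\zeta e_2$ shows that $c^2\chi_0-(\partial_2w)^2$ does not depend on $x_2$.
It equals $c^2-\ell^2$ for $x_2>0$ and is non-negative for $x_2<0$.
\end{proof}

\subsection{Classification}
For the torsion we conclude with the function of Weinberger \cite{Wei71}.
For the eigenvalue we compare the gradient with that of the radial solution, in the spirit of \cite{AgoBorMaz25,EspMar23}.

\begin{proposition}\label{prop:classification}
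Let $(u,\chi)$ be a finite stationary pair with $\mathcal I<8\pi c^2$, where $f=1$ or $f(t)=\lambda t$ with $\lambda>0$.
Then $\chi=1_{\{u>0\}}$ almost everywhere, and every component of $\{u>0\}$ is a disc, of radius $2c$ or $j/\sqrt\lambda$ respectively.
\end{proposition}
\begin{proof}
Let $f=1$.
In $\{u>0\}$, the function $P=|\nabla u|^2+u$ satisfies $\Delta P=2|D^2u+\frac12I|^2$.
The sets $\{u\geq\epsilon\}$ are compact, so Proposition \ref{prop:gradient} gives $P\leq c^2$.
By \eqref{eq:global},
\[
c^2\int\chi=\int_{\{u>0\}}P\leq c^2|\{u>0\}|\leq c^2\int\chi .
\]
Hence $\chi=1_{\{u>0\}}$, $P=c^2$ and $D^2u=-\frac12I$.
On each component, $u=c^2-\frac14|x-x_0|^2$ for some $x_0$, which proves the claim.

Let $f(t)=\lambda t$.
After a dilation and a multiplication of $u$ by a constant, $\lambda=1$ and $c=J_1(j)$.
Let $O$ be a component of $\{u>0\}$.
We show that $\int_Ou^2\leq c^2|O|$, with equality only if $O$ is a disc of radius $j$.
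This suffices, because $\int u^2=c^2\int\chi$ by \eqref{eq:global}.

Put $m=\max\{1,\max_Ou\}$, and define $\rho\in[0,j)$ and $w$ on $O$ by $u=mJ_0(\rho)$ and $w=\rho^2/2$.
The function $\varphi(w)=J_0(\sqrt{2w})$ is smooth, has negative derivative on $[0,j^2/2]$, and solves $2w\varphi''+2\varphi'+\varphi=0$.
Therefore $w$ is smooth and
\[
\Delta w=2+K(w)P,\qquad P:=|\nabla w|^2-2w,\qquad K:=-\frac{\varphi''}{\varphi'}=\frac{J_2(\rho)}{\rho J_1(\rho)} .
\]
One has $K=\sum_n2/(j_{1,n}^2-2w)$, where $j_{1,n}>j$ are the positive zeros of $J_1$ \cite{Wat44}.
Thus $K>0$ and $K'>0$.
A calculation gives
\begin{equation}\label{eq:bochner}
\Delta P-2K\nabla w\cdot\nabla P=2\Big|D^2w-\frac{\Delta w}2I\Big|^2+\Big(K(2+KP)+2K'|\nabla w|^2\Big)P ,
\end{equation}
so $P$ has no positive interior maximum.
By Proposition \ref{prop:gradient}, $\limsup P\leq j^2(m^{-2}-1)\leq0$ as $u\to0$.
Hence $P\leq0$ in $O$.

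If $\max_Ou\geq1$, then $P=0$ at a maximum point of $u$, and $P\equiv0$ by the strong maximum principle.
Thus $m=1$, and \eqref{eq:bochner} gives $D^2w=I$.
So $O$ is a disc of radius $j$, and $\int_Ou^2=c^2|O|$ because $\int_0^jsJ_0^2\dee s=j^2c^2/2$.

If $\max_Ou<1$, then $m=1$ and $|\nabla u|\leq J_1(\rho)$, strictly near a maximum point of $u$.
Let
\[
Z(\rho):=\frac1{\rho J_1(\rho)}\int_0^\rho s\,(J_0(s)^2-c^2)\dee s .
\]
Then $Z(j)=0$ and $J_1Z'+J_0Z=J_0^2-c^2$.
Since $\rho J_1(\rho)=\int_0^\rho sJ_0\dee s$, the function $Z$ is a weighted mean over $(0,\rho)$ of the strictly decreasing function $J_0-c^2/J_0$.
Hence $Z'<0$ on $(0,j)$.
Testing $-\Delta u=u$ with $Z(\rho)$ gives
\[
\int_OuZ=\int_O\frac{-Z'}{J_1}|\nabla u|^2<\int_O-J_1Z'=\int_OuZ+c^2-u^2 ,
\]
that is, $\int_Ou^2<c^2|O|$.
\end{proof}

For later use, we record the constants of a shape with $|\Omega|=\pi$, where $\int u^2=1$ in case (E):
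\begin{equation}\label{eq:constants}
\begin{aligned}
{\rm(T)}\quad&c^2=\frac1{4\J},&&\mathcal I=\pi;\\
{\rm(E)}\quad&c^2=\frac\lambda\pi,&&\mathcal I=\lambda^2,\qquad\lambda=j^2\J .
\end{aligned}
\end{equation}
In both cases, $\J<\beta^*$ is equivalent to $\mathcal I<8\pi c^2$.
The discs in Proposition \ref{prop:classification} then have area $\pi/\J>\pi/2$, so there is only room for one.
Applying this to the pair $(u,1_\Omega)$ proves the following.

\begin{theorem}\label{thm:serrin}
In case {\rm(T)} or {\rm(E)}, a stationary set $\Omega\in\mathcal S$ with $\J(\Omega)<\beta^*$ coincides with a disc up to a set of measure zero.
\end{theorem}

\section{Almost stationary shapes}\label{sec:almost}

\subsection{Compactness}
We use the theorem of \v Sver\'ak \cite{Sve93} in the following form, see also \cite[Chapter 3]{HenPie18}.
Let $O_k$ be open subsets of a fixed disc whose complements have a bounded number of components.
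Then, along a subsequence, there is an open set $O$ with two properties: weak limits of functions in $H^1_0(O_k)$ lie in $H^1_0(O)$, and every element of $H^1_0(O)$ is a strong limit of such functions.

\begin{proposition}\label{prop:compact}
Let $\Omega_k\in\mathcal S_N$ satisfy $|\Omega_k|=\pi$, $\J(\Omega_k)\leq\beta<\beta^*$ and $\|\J'(\Omega_k)\|\to0$.
In case {\rm(E)}, normalise the states by $\int u_k^2=1$.
Then, along a subsequence and after translations, $\J(\Omega_k)\to1$, $|\Omega_k\triangle B|\to0$, and $u_k$ converges in $H^1(\R^2)$ to the state of $B$.
\end{proposition}
\begin{proof}
The $u_k$ are bounded in $H^1\cap L^\infty$, the numbers $\sup u_k$ are bounded away from zero, and $\Delta u_k\geq-C$ in $\R^2$.
In particular,
\begin{equation}\label{eq:mean}
u_k(x)\leq\fint_{x+B_t}u_k+Ct^2\qquad\mbox{for }x\in\Omega_k,\ t>0 .
\end{equation}
After translations and passing to a subsequence, we may therefore assume that $u_k\rightharpoonup u\neq0$ in $H^1$.
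We may also assume that $u_k\to u$ almost everywhere, $1_{\Omega_k}\overset*\rightharpoonup\chi$, $\J(\Omega_k)\to\bar\J$, $c_k\to c>0$ and $f_k\to f$.
Then $1_{\{u>0\}}\leq\chi\leq1$ and $\int\chi\leq\pi$.

Let $\zeta$ be Lipschitz with support in $B_R$, and apply \v Sver\'ak's theorem to $\Omega_k\cap B_R$.
As $\zeta u$ is the weak limit of $\zeta u_k$, it is also a strong limit of functions in $H^1_0(\Omega_k)$, along a subsequence.
Testing the state equations with these functions gives \eqref{eq:P1} for $u$.
The same identity holds for $u_k$, so $\nabla u_k\to\nabla u$ in $L^2_{\rm loc}$.
We may now pass to the limit in \eqref{eq:derivative}, and find that $(u,\chi)$ is a finite stationary pair.

By \eqref{eq:constants} and Fatou's lemma, $\mathcal I<8\pi c^2$.
Proposition \ref{prop:classification} shows that $\chi$ is the indicator function of a single disc $B'=\{u>0\}$, of area $\pi/\bar\J$.

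It remains to exclude a loss of area $m=\pi-|B'|$ at infinity.
Note that $m<|B'|$.
Let $\zeta\in C_c^\infty(\R^2)$ equal $1$ near $\overline{B'}$, and put $w_k=(1-\zeta)u_k\in H^1_0(\Omega_k\setminus\overline{B'})$.
We have $|\Omega_k\setminus\overline{B'}|\to m$.
Subtracting the identities \eqref{eq:global} from their counterparts for $u_k$, and using the strong local convergence, gives
\[
2\int F(w_k)\to c^2m,\qquad\int|\nabla w_k|^2-\int w_kf(w_k)\to0 .
\]
Suppose that $m>0$, and use $w_k$ as a competitor on $\Omega_k\setminus\overline{B'}$.
The Saint-Venant inequality gives $c^2m/2\leq m^2/(8\pi)$ in case (T), and the Faber--Krahn inequality gives $\lambda m\geq\pi j^2$ in case (E).
In both cases $m\geq|B'|$, a contradiction.
Hence $m=0$, $\bar\J=1$ and $w_k\to0$ in $H^1$.
\end{proof}

\subsection{The steepest descent controls the energy}

\begin{theorem}\label{thm:gap}
In case {\rm(T)} or {\rm(E)}, for each $\beta<\beta^*$ there is $C_\beta$ such that
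\[
\J(\Omega)-1\leq C_\beta\|\J'(\Omega)\|\qquad\mbox{for all }\Omega\in\mathcal S_1\mbox{ with }\J(\Omega)\leq\beta .
\]
\end{theorem}
\begin{proof}
Suppose instead that there are such sets $\Omega_k$ with
\begin{equation}\label{eq:contra}
\J(\Omega_k)-1>k\|\J'(\Omega_k)\| .
\end{equation}
Then Proposition \ref{prop:compact} applies.
We pass to subsequences freely and drop the index $k$; the symbols $O$ and $o$ refer to $k\to\infty$.
We use polar coordinates with frame $e_r,e_\theta$, and write $u_\tau=e_\theta\cdot\nabla u$.

\emph{Step 1: normalisation.}
For $r\leq1$, let $U=\frac14(1-r^2)$ in case (T) and $U=J_0(jr)/(2jJ_1(j))$ in case (E).
For $r\geq1$, let $U=\frac12(1-r)$.
Then $g:=-U'$ is Lipschitz, $g(0)=0$, and $g=\frac12$ for $r\geq1$.
After multiplying $u$ by a constant in case (E), we have $u\to U^+$ in $H^1(\R^2)$.

As the complement of $\Omega$ is connected, $u$ is continuous and vanishes on it.
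We claim that $B_\rho\subset\Omega$ eventually, for each $\rho<1$.
Otherwise the complement meets every circle $\partial B_r$ with $\rho<r<1$, so that $\max_{\partial B_r}u\leq\int_{\partial B_r}|u_\tau|$ for almost every such $r$.
This is impossible, since $u_\tau\to0$ and $u\to U^+$ in $L^2$.

It follows that $u\to U$ smoothly inside $B$, so $u$ has a critical point tending to the origin.
We apply similarities tending to the identity and, in case (E), multiply $u$ by factors tending to $1$.
In this way we arrange that
\[
u(0)=U(0),\qquad\nabla u(0)=0,\qquad f(t)=a+bt,
\]
where $(a,b)=(1,0)$ in case (T) and $(a,b)=(0,j^2)$ in case (E).
Let $v=u-U$, which solves $-\Delta v=bv$ in $\Omega\cap B$.
Define
\[
X:=\int_\Omega|\nabla v|^2,\qquad
\Lambda:=\int_B\frac{v^2}r+\int_{B\setminus\Omega}(1-r)+\int_{\Omega\setminus B}u+|\Omega\triangle B|^2 .
\]
We have $X\to0$, and $\omega:=\sup_{r\geq1}u\to0$ by \eqref{eq:mean}.
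Since $v(0)=0$, interior estimates give
\begin{equation}\label{eq:interior}
\sup_{B_\rho}\,(v^2+|\nabla v|^2)\leq C_\rho X\qquad\mbox{for each }\rho<1 .
\end{equation}

\emph{Step 2: the lower order terms.}
Let $\epsilon\in(0,\frac12]$ be so small that $\frac14\leq g\leq1$ for $r\geq\rho:=1-\epsilon$.
We claim that, with $C$ independent of $\epsilon$, eventually
\begin{equation}\label{eq:lower}
\Lambda\leq C\sup_{B_\rho}v^2+C(\epsilon+\omega+X)X .
\end{equation}
We argue on almost every ray.
Let $\Omega_\theta$ be the set of radii at which the ray of angle $\theta$ lies in $\Omega$, and put
\[
e(\theta)=\int_{\Omega_\theta}v_r^2\,r\dee r,\qquad
\eta(\theta)=|v(\rho,\theta)|+\sqrt{2\epsilon e(\theta)} .
\]
Since $v_r=g$ almost everywhere outside $\Omega_\theta$,
\[
\Big|v(r)-\int_{(\rho,r)\setminus\Omega_\theta}g\Big|\leq\eta\qquad\mbox{for }\rho\leq r\leq1 .
\]
If such an $r$ is not in $\Omega_\theta$, then $-\eta\leq v(r)=-U(r)\leq-\frac14(1-r)$.
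Consequently
\begin{equation}\label{eq:inner}
(\rho,1)\setminus\Omega_\theta\subset[1-4\eta,1],\qquad|v|\leq5\eta\mbox{ on }[\rho,1].
\end{equation}
Next let $m(\theta)=\int_{\Omega_\theta\cap(1,\infty)}r\dee r$.
For $r>1$ one has $v_r-u_r=\frac12$, so an integration by parts gives
\[
\frac m2\leq\sqrt{me}+u(1)+\int_1^\infty u\dee r\leq\sqrt{me}+5\eta+\omega m .
\]
Hence $m\leq C(\eta+e)$.
On this ray we also have $\sup_{r\geq1}u\leq\int_1^\infty|u_r|\dee r\leq\sqrt{me}+m/2\leq C(\eta+e)$, and so
\begin{equation}\label{eq:outer}
\int_1^\infty u\,r\dee r\leq C(\eta+e)\min\{\omega,\eta+e\}\leq C(\eta^2+\omega e).
\end{equation}
We integrate \eqref{eq:inner}, \eqref{eq:outer} and the bound for $m$ in $\theta$.
As $\int e\dee\theta\leq X$, this proves \eqref{eq:lower}.
In particular $\Lambda=O(X)$, by \eqref{eq:interior}.

We shall also use that, for $\xi=\min\{(r-1)^+,1\}$,
\begin{equation}\label{eq:xi}
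\int_\Omega\xi=O(X).
\end{equation}
This follows from $\frac12\int_\Omega\xi=\int_\Omega\xi v_r-\int\xi u_r\leq(X\int_\Omega\xi)^{1/2}+2\int_{\Omega\setminus B}u$.

\emph{Step 3: the energy.}
By the state equation and the definition of $v$,
\begin{align*}
\frac{|\Omega|}4-a\int u&=\int_\Omega|\nabla u|^2-2F(u)+\frac14\\
&=X+2\int\big(-u\Delta U-F(u)\big)+\int_\Omega\Big(\frac14-g^2\Big).
\end{align*}
In $B$ we have $-u\Delta U-F(u)=Uf(U)-F(U)-\frac b2v^2$, and outside $B$ this expression is $O(u)$.
Also $|\frac14-g^2|\leq C(1-r)^+$.
Subtracting the same identity for the disc gives
\begin{equation}\label{eq:area}
\frac{|\Omega|-\pi}4=X+a\int_Bv+O(\Lambda).
\end{equation}
In case (E), $\J-1=(|\Omega|-\pi)/\pi$.
In case (T),
\[
T\,(\J-1)=\frac{(|\Omega|-\pi)^2}{8\pi}+\frac{|\Omega|-\pi}4-\int_Bv-\int_{\Omega\setminus B}u .
\]
In both cases $\J-1=O(X)$.
By \eqref{eq:contra}, it follows that $X>0$ and
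\begin{equation}\label{eq:small}
S[V]=o(X)\qquad\mbox{for every fixed Lipschitz field }V .
\end{equation}

\emph{Step 4: the linearisation vanishes.}
By \eqref{eq:interior}, $v/\sqrt X$ converges smoothly inside $B$ to a solution $\hat v$ of $-\Delta\hat v=b\hat v$ with $\hat v(0)=0$ and $\nabla\hat v(0)=0$.
Thus
\[
\hat v=\sum_{n\geq2}R_n(r)(A_n\cos n\theta+A_n'\sin n\theta),
\]
where $R_n=r^n$ in case (T) and $R_n=J_n(jr)$ in case (E).
Fix $n\geq2$ and let $V=p(r)\cos n\theta\,e_r-q(r)\sin n\theta\,e_\theta$, where $p,q\in C_c^\infty(0,\infty)$ satisfy
\[
p(1)=n,\qquad p'(1)=0,\qquad q(1)=1,\qquad q'(1)=1-n^2 .
\]
Then $DV+DV^T=0$ on $\partial B$, so $|\mathcal A[V]|+|\Div V|\leq C\min\{|r-1|,1\}$.

By \eqref{eq:xi}, the set $\Omega\setminus B$ contributes $O(X)$ to $S[V]$.
Extending the remaining integral from $\Omega\cap B$ to $B$ costs $O(\Lambda)$.
In $B$ we expand $u=U+v$.
The terms without $v$ vanish on integrating in $\theta$.
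The quadratic terms are $O(X)$, because $\int_B(1-r)|\nabla v|^2+v^2=O(X)$.
The same bound allows us to pass to the limit in the linear terms after dividing by $\sqrt X$.
From \eqref{eq:small} we obtain
\[
\int_B\Sigma:DV=0,\qquad
\Sigma:=(\nabla U\cdot\nabla\hat v-f(U)\hat v)I-\nabla U\otimes\nabla\hat v-\nabla\hat v\otimes\nabla U .
\]
By orthogonality in $\theta$, we may replace $\hat v$ here by $A_nR_n\cos n\theta$, which is smooth on $\overline B$.
The equations for $U$ and $\hat v$ give $\Div\Sigma=0$.
On $\partial B$ one has $\Sigma e_r=(\frac12\hat v_r-a\hat v)e_r+\frac12\hat v_\tau e_\theta$.
Therefore
\[
0=\frac{\pi n}2A_n\big(R_n'(1)+(1-2a)R_n(1)\big).
\]
The last factor is $n-1$ in case (T).
In case (E) it is $jJ_n'(j)+J_n(j)$, which is positive since $J_n$ increases on $(0,j]$ for $n\geq2$.
Hence $A_n=0$, and a rotation of $V$ gives $A_n'=0$.

So $\hat v=0$.
Since $\epsilon$ may be taken arbitrarily small in \eqref{eq:lower}, we conclude that
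\begin{equation}\label{eq:vanish}
\sup_{B_\rho}|\nabla v|^2=o(X)\mbox{ for each }\rho<1,\qquad\Lambda=o(X).
\end{equation}

\emph{Step 5: a direction of descent.}
Let $V=(r-1)e_r$ for $r\geq\frac12$, and $V=-x$ for $r\leq\frac12$.
The tensor which is paired with $DV$ in \eqref{eq:derivative} is smooth and divergence free in $\Omega$.
We may thus evaluate $S[V]$ with the $W^{1,1}_{\rm loc}$ field $(r-1)e_r$ throughout, which gives
\[
S[V]=\int_\Omega\frac{u_\tau^2-u_r^2}r+\Big(2-\frac1r\Big)(c^2-2F(u)).
\]
The definition of $c$ gives $|c^2-\frac14|\leq C\sqrt\Lambda$.
As $\int_B(2-1/r)=0$, replacing $c^2$ by $\frac14$ costs $O(\Lambda)$.
Next, $u_\tau=v_\tau$, $-u_r^2=-v_r^2+2gu_r+g^2$, and $\int gu_r/r=-\int_Bg'u/r$.
Hence
\begin{align*}
S[V]={}&\int_\Omega\frac{v_\tau^2-v_r^2}r+\int_\Omega\Big(\frac12+\frac{g^2-1/4}r\Big)\\
&-2\int_B\Big(\frac{g'}ru+\Big(2-\frac1r\Big)F(u)\Big)+O(\Lambda).
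\end{align*}
We subtract the same identity for the disc, where $S=0$, and use that $g'+g/r=f(U)$ in $B$.
This gives
\[
S[V]=\int_\Omega\frac{v_\tau^2-v_r^2}r+\frac{|\Omega|-\pi}2-2\int_B\Big(2f(U)-\frac g{r^2}\Big)v+O(\Lambda).
\]
Inserting \eqref{eq:area}, we arrive at
\begin{equation}\label{eq:final}
S[V]=2X+\int_\Omega\frac{v_\tau^2-v_r^2}r+\int_B\psi v+O(\Lambda),
\qquad\psi:=2a-4f(U)+\frac{2g}{r^2}.
\end{equation}

It remains to estimate the term which is linear in $v$.
In $B$, the operator $-\Delta-b$ maps $U$, $rg$ and $g$ to $a$, $-2f(U)$ and $-g/r^2$ respectively.
It therefore maps $\Psi:=2(U+(r-1)g)$ to $\psi$.
Since $\Psi(1)=\Psi'(1)=0$, the quotient $\kappa=\Psi/U$ is Lipschitz on $\overline B$ and vanishes on $\partial B$.
Now $\Psi=\kappa u-\kappa v$, and $\kappa u\in H^1_0(\Omega\cap B)$ is a test function for the equation of $v$.
Thus
\[
\int_B\psi v=\int_B\nabla\Psi\cdot\nabla v-b\Psi v
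=-\int_B\big(\kappa|\nabla v|^2+v\nabla\kappa\cdot\nabla v-b\kappa v^2\big).
\]
On $B\setminus\Omega$ we have $v=-U$, and the last integrand is $O(1-r)$.
By \eqref{eq:vanish},
\[
\Big|\int_B\psi v\Big|\leq C\int_{\Omega\cap B}(1-r)|\nabla v|^2+C\sqrt{\Lambda X}+C\Lambda=o(X).
\]
Also by \eqref{eq:vanish}, $\int_\Omega v_r^2/r\leq X/\rho+o(X)$ for every $\rho<1$.
Hence \eqref{eq:final} gives $S[V]\geq X-o(X)$, which contradicts \eqref{eq:small}.
\end{proof}

Combining Theorem \ref{thm:gap} with \eqref{eq:asymmetry}, \eqref{eq:derivative} and \eqref{eq:transport} gives a stability estimate for Serrin's problem.

\begin{corollary}\label{cor:transport}
Let $1\leq\beta<2$, and let $\Omega\subset\R^2$ be a bounded simply connected $C^2$ domain with $|\Omega|=\pi$ and $T(\Omega)\geq\pi/(8\beta)$.
Let $\mathcal T_1,\mathcal T_2$ be the transport costs of Section \ref{sec:OT} for its torsion function.
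Then $\alpha(\Omega)^2\leq C(\mathcal T_1+\mathcal T_2)$, where $C$ depends only on $\beta$.
\end{corollary}

\section{Convergence of the steepest descent}\label{sec:convergence}
We may now combine the previous results.

\begin{theorem}\label{thm:main}
In case {\rm(T)} or {\rm(E)}, let $\Omega_0\in\mathcal S_N$ satisfy $\J(\Omega_0)\leq\beta<\beta^*$, and let $\Omega_k$ be generated by Algorithm \ref{alg}.
Then $\J(\Omega_k)\to1$ and $\alpha(\Omega_k)\to0$.
If $N=1$, then
\[
\J(\Omega_k)-1\leq\frac Ck,\qquad\alpha(\Omega_k)\leq\frac C{\sqrt k}\qquad\mbox{for all }k\geq1,
\]
where $C$ depends only on $\beta$, $\gamma$ and $\vartheta$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:descent}, the iterates stay in $\mathcal S_N$, the sequence $\delta_k=\J(\Omega_k)-1$ is non-increasing, and $\|\J'(\Omega_k)\|\to0$.
Proposition \ref{prop:compact}, applied to the rescaled sets, gives $\delta_k\to0$.

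If $N=1$, Theorem \ref{thm:gap} gives $\delta_k-\delta_{k+1}\geq c_1C_\beta^{-2}\delta_k^2$.
Thus $1/\delta_{k+1}\geq1/\delta_k+c_1C_\beta^{-2}$ for as long as $\delta_{k+1}>0$, and so $\delta_k\leq C_\beta^2/(c_1k)$.
The statements about $\alpha$ follow from \eqref{eq:asymmetry}.
\end{proof}

By Section \ref{sec:OT}, this applies to the exact steepest descent, to its area preserving version, and to the method which computes two scalar Kantorovich potentials at each step.

\subsection{Remarks on the results}
In case (T) the threshold is sharp.
Two equal discs with disjoint closures form a stationary set in $\mathcal S_1$ with $\J=2$.
Theorems \ref{thm:serrin}, \ref{thm:gap} and \ref{thm:main} therefore all fail at this value.
In case (E), we do not know whether $8/j^2$ can be replaced by $2$.

The power of $\|\J'\|$ in Theorem \ref{thm:gap} cannot be increased.
For the union of $B$ and a separate disc of radius $\epsilon$, the gap $\J-1$ is comparable to $\epsilon^2$, while \eqref{eq:derivative} gives $\|\J'\|=O(\epsilon^2)$.

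The constant $C_\beta$ comes from a compactness argument and is not explicit.
Our results concern the descent by vector fields in function space.
They do not treat its finite element discretisation, nor the scheme of \cite{DecHerHin22,Her23} which moves a star-shaped boundary in the radial direction only.

\end{document}
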